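\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}

\title{Distributed Approximation of Matching and Vertex Cover\\ in $O(\log^{2/3} n)$ Rounds on Normal Cayley Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The round complexity of approximating maximum matching and minimum vertex cover within a large constant factor in the $\LOCAL$ model is known to lie between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n/\log^2\log n)$. We lower the exponent of the upper bound on every \emph{normal Cayley graph}, meaning one whose generating set is closed under conjugation. This includes all Cayley graphs of abelian groups. The input is an arbitrary weighted subgraph, while the nodes know the network and their position in it and may use all of its links.

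On these networks, for any degree and any constant $\eps>0$, $O(\log^{2/3}n)$ rounds suffice for a deterministic $(2+\eps)$-approximation of minimum weight vertex cover. They also suffice for a $(1+\eps)$-approximation of maximum weight matching with polynomially bounded weights, with any constant success probability. The $\Omega(\sqrt{\log n/\log\log n})$ lower bound holds in the same setting.

The algorithms come from a criterion that applies to any network known to the nodes. Using linear programming duality and a martingale inequality, it bounds the round complexity by an information-theoretic parameter of the network. Whether the exponent can be lowered on all graphs remains open.
\end{abstract}

\section{Introduction}

This paper studies how the time needed to approximate maximum matching and minimum vertex cover depends on the number of nodes $n$. We work in the $\LOCAL$ model, where neighbors exchange messages of unbounded size in synchronous rounds and local computation is free.

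Bar-Yehuda, Censor-Hillel, Ghaffari and Schwartzman~\cite{BCGS17} approximate maximum matching in $O(\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree. They note that this meets the lower bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} as long as $\log\Delta\le\sqrt{\log n}$. For larger degrees, the best known upper bound is still $\log^{1-o(1)}n$~\cite{DP26}. We do not improve it on general graphs. We reduce the exponent to $2/3$ on a class of networks where the lower bound already holds. Table~\ref{tab:results} lists the results.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lccc@{\quad}l@{}}
\toprule
Problem & Approx. & Previous (all graphs) & Here (normal Cayley) & Notes\\
\midrule
MWVC & $2+\eps$ & $O(\log n/\log^2\log n)$ \cite{DP26} & $O(\log^{2/3}n)$ & det.\\
MCM & $2+\eps$ & $O(\log n/\log^2\log n)$ \cite{DP26} & $O(\log^{2/3}n)$ & rand.\\
MCM & $1+\eps$ & $O(\log n/\log\log n)$ \cite{BCGS17} & $O(\log^{2/3}n)$ & rand.\\
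MWM & $1+\eps$ & $\tilde O(\log n)$ \cite{Har20} & $O(\log^{2/3}n)$ & rand.\\
\bottomrule
\end{tabular}
\caption{Rounds for minimum weight vertex cover (MWVC) and for maximum cardinality and maximum weight matching (MCM, MWM), for constant $\eps$. The new bounds assume that the nodes know the network and their position. The new matching bounds hold with any constant success probability.}
\label{tab:results}
\end{table}

\subsection{Our Results, Part I: Faster Approximations}

\paragraph{The networks.}
Let $\Gamma$ be a group of order $n\ge2$, and let $S\subseteq\Gamma$ contain the identity and be closed under inverses. The Cayley graph $\mathrm{Cay}(\Gamma,S)$ links $u$ to $us$ for every $s\in S\setminus\{1\}$. It is \emph{normal} if $g^{-1}Sg=S$ for all $g\in\Gamma$. For abelian $\Gamma$ this is no restriction, so the class contains all circulant graphs and all Cayley graphs on $\{0,1\}^N$. Degree and diameter can be large together: for $\Gamma=\mathbb{Z}_m^m$ and $S=\{-1,0,1\}^m$, both $\log\Delta$ and the diameter are $\Theta(\log n/\log\log n)$.

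Every node knows $\Gamma$, $S$, its own group element and the range of the weights. The input is a subgraph with non-negative integer weights, and each node initially knows only its own weight and its incident input edges with their weights. The input need not have any symmetry. Messages may use all links of the network, as in the supported model of Schmid and Suomela~\cite{SS13}.

\paragraph{Approximations in $O(\log^{2/3}n)$ rounds.}
On these networks we deterministically compute $(1+\eps)$-approximations of fractional matching and of fractional weighted vertex cover in
\[
O\!\left(\Big(\frac{\log n}{\eps}\Big)^{2/3}+\frac{\sqrt{\log n}}{\eps}\right)
\]
rounds. Theorem~\ref{thm:cayley} proves this in a form that also covers weighted hypergraphs of small rank whose hyperedges are cliques of the network. Rounding gives the vertex cover algorithm (Theorem~\ref{thm:vc}). Applying the hypergraph version to short augmentations gives the matching algorithm, for weights that are polynomial in $n$ (Theorem~\ref{thm:mwm}).

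Knowing the network does not make these problems easy. Theorem~\ref{thm:lower} shows that every constant approximation needs $\Omega(\sqrt{\log n/\log\log n})$ rounds even on tori.

\subsection{Our Results, Part II: A General Criterion}

\paragraph{Handovers.}
Place an \emph{observer} at a random node near $u$. Given a neighbor $v$ of $u$, we want to walk the observer to a random position whose distribution depends on $v$ alone. We call this a \emph{handover}. Each step is charged for what its two endpoints reveal about $v$. Theorem~\ref{thm:general} shows that on any network known to the nodes, short handovers of small total charge give fast fractional approximations.

The obvious handover starts at $u$ and steps to $v$. It is charged about $\log\Delta$, which corresponds to the familiar degree-dependent bounds. Normal Cayley graphs have much cheaper handovers, in which the observer starts far from $u$ and takes many steps, each only weakly correlated with $v$.

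\paragraph{Method Outline.}
The fractional algorithms of a given radius form a polyhedron. By duality, if none of them is good, then there is a random instance with a cheap ``cover'' that is feasible only in conditional expectation, given the ball around an edge. An observer who sees a ball can estimate the value of this cover at $u$ and at $v$, and its two estimates cover the edge $uv$. The estimates that each node's own observer makes about that node are cheap on average. To reach a contradiction, it is enough to show that the estimate for $u$ grows little during a handover.

Balls of increasing radii, centered alternately at two adjacent positions, are nested. The corresponding estimates therefore form a martingale. If the second position has a consistently higher estimate, this martingale oscillates many times, which is exponentially unlikely. Such an event can be typical for the observer only if its step carries a lot of information about $v$.

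The algorithm itself is a table, found by solving an exponentially large linear program that depends on the network but not on the input. It uses large messages, so the results do not apply to the $\mathsf{CONGEST}$ model.

\subsection{Related Work}

Lotker, Patt-Shamir and Pettie~\cite{LPP15} gave $O(\log n)$-round algorithms for a $(1+\eps)$-approximation of MCM and a $(2+\eps)$-approximation of MWM. These were improved to $O(\log\Delta/\log\log\Delta)$ rounds in~\cite{BCGS17}, and the same bound for $(2+\eps)$-approximate MWVC is due to~\cite{BCS17}. Harris~\cite{Har20} obtains a $(1+\eps)$-approximation of MWM through hypergraph matching.

The closest work is that of Davies-Peck~\cite{DP26}, who showed that $\log\Delta/\log\log\Delta$ is not tight for large $\Delta$. His randomized algorithms generalize the clustering of~\cite{MPX13} and let clusters make decisions. Larger clusters reduce the number of iterations, but they slow each iteration down by nearly the same factor. Our argument uses no clustering.

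The lower bound of~\cite{KMW16} uses graphs of high girth. Khoury and Schild proved stronger bounds for maximal matching~\cite{KS25}, and an $\Omega(\log n/\log\log n)$ bound for maximal independent set~\cite{KS26}. Neither applies to approximate matching.

Several of our tools are borrowed. Passing to a distribution of instances is Yao's principle~\cite{Yao77}, and Cs\'oka~\cite{Cso12} used convexity in a similar way for local algorithms. Lemma~\ref{lem:osc} is a relative of Dubins' upcrossing inequality~\cite{Dub62}, proved by Burkholder's method~\cite{Bur84}. Entropy increments of random walks on groups are a classical tool~\cite{KV83}. The passage to integral weighted matching follows~\cite{PS04,Nie08,Har20}, and the view of augmenting paths as hyperedges appears in~\cite{BCGS17}. The quadratic loss in our lower bound resembles the one in Raz's analysis of the odd cycle game~\cite{Raz11}.

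\section{Fractional Approximation via Handovers}
\label{sec:general}

Subsection~\ref{sec:defs} states the criterion. Subsection~\ref{sec:duality} reduces it to an inequality, which is proved in Subsection~\ref{sec:ineq}. In this section the network is any finite graph known to all nodes, each node knows its position, and $d$ denotes distance in the network.

\subsection{Packing instances and handovers}
\label{sec:defs}

Fix an integer $f\ge1$, a set $\Theta$ of $K\ge 1$ positive weights, and a finite set of non-negative capacities, all known to the nodes. A \emph{hyperedge} is a nonempty set of at most $f$ pairwise adjacent nodes. Every hyperedge $e$ has a fixed \emph{leader} $v_e\in e$. An \emph{instance} assigns a weight $w_e\in\Theta\cup\{0\}$ to each hyperedge and a capacity $b_u$ to each node. The input of $u$ consists of $b_u$ and the weights of the hyperedges containing $u$.

A \emph{packing} is a vector $x\ge0$ with $\sum_{e\ni u}x_e\le b_u$ for all $u$. A \emph{cover} is a vector $y\ge0$ with $\sum_{u\in e}y_u\ge w_e$ for all $e$. Write
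\[
\val(x)=\sum_e w_ex_e,\qquad \cost(y)=\sum_u b_uy_u .
\]
A packing and a cover form a \emph{$(1+\eps)$-pair} if $\cost(y)\le(1+\eps)\val(x)$. By weak duality, both are then within a factor $1+\eps$ of optimal.

An \emph{arc} is an ordered pair $(u,v)$ with $d(u,v)\le1$. In particular, $(u,u)$ is an arc. We write $\KL(P\|Q)=\sum_p P(p)\ln(P(p)/Q(p))$.

\begin{definition}
\label{def:handover}
Let $k\ge0$ and $j\ge1$ be integers. A network has \emph{$(k,j,\kappa)$-handovers} if for every distribution $\mu$ on arcs, each arc $(u,v)$ in its support can be given a random sequence of nodes $o_0,\dots,o_j$ with the following properties.
\begin{enumerate}
\item[(H1)] $d(u,o_0)\le k$, and $d(o_{i-1},o_i)\le1$ for $1\le i\le j$.
\item[(H2)] The distribution of $o_0$ depends only on $u$, and that of $o_j$ depends only on $v$.
\item[(H3)] Let $P_{u,v,i}$ be the distribution of $(o_{i-1},o_i)$. There are distributions $Q_{u,i}$, which do not depend on $v$, on pairs $(o,o')$ with $d(u,o)\le k+i-1$ and $d(o,o')\le1$, such that
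\[
\sum_{i=1}^j\E_{(u,v)\sim\mu}\,\KL(P_{u,v,i}\,\|\,Q_{u,i})\le\kappa .
\]
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:general}
Let $0<\eps\le1$ and $\beta=1+\ln K$. On a known network with $(k,j,\kappa)$-handovers, a $(1+\eps)$-pair can be computed deterministically in $O\big(k+\frac f\eps(\kappa+j\beta)\big)$ rounds.
\end{theorem}

For the rest of the section, set
\[
L=\lceil 8f(\kappa+j\beta)/\eps\rceil,\qquad R=2(k+j+L).
\]

\subsection{Duality for local algorithms}
\label{sec:duality}

Let $\Omega$ be the finite set of all instances. Let $\F(o,t)$ be the $\sigma$-algebra on $\Omega$ generated by the inputs of the nodes within distance $t$ of $o$.

A \emph{local packing} assigns a packing $X(\omega)$ to every $\omega\in\Omega$ so that each $X_e$ is $\F(v_e,R)$-measurable. A \emph{local cover} assigns a cover $Y(\omega)$ to every $\omega$ so that each $Y_u$ is $\F(u,R)$-measurable. Once such a pair is fixed, the nodes can evaluate it in $R+1$ rounds: they collect their balls of radius $R$, and each leader announces the values of its hyperedges.

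\begin{definition}
Fix a distribution of full support on $\Omega$. A \emph{relaxed packing} is a family of random variables $x_e\ge0$, and a \emph{relaxed cover} is a family of random variables $y_u\ge0$, such that respectively
\[
\E\Big[\sum_{e\ni u}x_e\,\Big|\,\F(u,R)\Big]\le b_u\ \text{ for all }u,
\qquad
\E\Big[\sum_{u\in e}y_u\,\Big|\,\F(v_e,R)\Big]\ge w_e\ \text{ for all }e .
\]
\end{definition}

Relaxed solutions may depend on the whole instance, and they need not be feasible. The main step is to show that they nevertheless almost obey weak duality.

\begin{lemma}
\label{lem:weak}
If the network has $(k,j,\kappa)$-handovers, then for every distribution of full support on $\Omega$, every relaxed packing $x$ and every relaxed cover $y$,
\[
\E\,\val(x)\le(1+\eps)\,\E\,\cost(y).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a distribution $\Pr$ of full support. Maximizing $\E\,\val(X)$ over local packings is a feasible and bounded linear program. It has one variable for each hyperedge $e$ and each atom $B$ of $\F(v_e,R)$, and one constraint for each instance $\omega$ and node $u$. Write the multiplier of this constraint as $\Pr(\omega)y_u(\omega)$. The dual objective is then $\E\,\cost(y)$, and the dual constraint for $(e,B)$ is
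\[
\E\Big[\mathbf 1_B\sum_{u\in e}y_u\Big]\ge\E[\mathbf 1_Bw_e].
\]
Since $w_e$ is constant on $B$, the dual solutions are exactly the relaxed covers. In the same way, the dual of minimizing $\E\,\cost(Y)$ over local covers is maximizing $\E\,\val(x)$ over relaxed packings. Strong duality and Lemma~\ref{lem:weak} give
\[
\min_Y\E\,\cost(Y)=\max_x\E\,\val(x)\le(1+\eps)\min_y\E\,\cost(y)=(1+\eps)\max_X\E\,\val(X).
\]

We may require $Y_u\le\max\Theta$, because truncating at this value keeps a local cover feasible and does not raise its cost. The pairs $(X,Y)$ then form a polytope. We have shown that the minimum of $\E[\cost(Y)-(1+\eps)\val(X)]$ over this polytope is at most $0$ for every distribution of full support. By continuity, this holds for every distribution. The minimax theorem now gives a single pair with $\cost(Y(\omega))\le(1+\eps)\val(X(\omega))$ for all $\omega$. This pair is the algorithm.
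\end{proof}

\subsection{Approximate weak duality via martingales}
\label{sec:ineq}

Let $\phi(z)=e^{z/2}-1-z/2$, which is non-negative. The next lemma says that a bounded supermartingale is unlikely to gain much over a prescribed set of steps. It is proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:osc}
Let $Z_0,\dots,Z_N\in[0,1]$ be a supermartingale with respect to $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$. Fix $J\subseteq\{1,\dots,N\}$ and let $D=\sum_{t\in J}(Z_t-Z_{t-1})$. Then $\E[\phi(D)\mid\mathcal G_0]\le Z_0$.
\end{lemma}

We also use that for all $\lambda\ge0$ and all real $z$,
\begin{equation}
\label{eq:young}
\lambda z\le 2\lambda\ln(1+K\lambda)+\frac2K\,\phi(z).
\end{equation}
Indeed, with $\alpha=K\lambda$, the maximum of $\alpha z/2-\phi(z)$ over $z$ is $(1+\alpha)\ln(1+\alpha)-\alpha\le\alpha\ln(1+\alpha)$.

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
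Let $V=\E\,\val(x)$ and $C=\E\,\cost(y)$, and assume $V>0$. For every $e$ and every $u\in e$, put mass $\E[w_ex_e]$ on the arc $(u,v_e)$. The total mass is at most $fV$. Normalize it to a distribution $\mu$ and take handovers for $\mu$. Below, sums weighted by $w_ex_e$ run only over hyperedges with $w_ex_e>0$, whose arcs are in the support of $\mu$.

Since $x$ is a relaxed packing, every non-negative $\F(u,R)$-measurable variable $G$ satisfies
\begin{equation}
\label{eq:load}
\E\Big[G\sum_{e\ni u}x_e\Big]\le\E[b_uG].
\end{equation}
For $0\le i\le j$, $\theta\in\Theta$ and $d(u,o)\le k+i$, define the random variable
\[
A_i(u,\theta,o)=\sum_{\tau=0}^{L-1}\min\Big\{1,\ \frac1\theta\,\E\big[y_u\mid\F(o,\,k+i+2\tau)\big]\Big\}.
\]
Every ball that appears here contains $u$ and lies within distance $R$ of $u$. Our potential is
\[
\Phi_i=\E\sum_e w_ex_e\sum_{u\in e}\sum_o \Pr\nolimits_{u,v_e}[o_i=o]\;A_i(u,w_e,o),
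\]
where $\Pr_{u,v}$ refers to the handover of the arc $(u,v)$. These probabilities do not depend on the instance. We bound $\Phi_0$ from above, $\Phi_j$ from below, and then the increase in one step.

\medskip\noindent\emph{The start.}
Let $M=\E[y_u\mid\F(o,k+2\tau)]$ be one of the estimates in $A_0(u,\cdot,o)$. Since $w_e\min\{1,M/w_e\}\le M$, inequality~\eqref{eq:load} gives
\[
\E\sum_{e\ni u}w_ex_e\min\{1,M/w_e\}\le\E[b_uM]=\E[b_uy_u].
\]
The equality holds because the ball contains $u$ and so determines $b_u$. By (H2), the distribution of $o_0$ is the same for all $e\ni u$. Averaging over $o$ and summing over $\tau$ and $u$ gives $\Phi_0\le LC$.

\medskip\noindent\emph{The end.}
Fix $e$. By (H2), the distribution of $o_j$ is the same for all $u\in e$, including $u=v_e$. So each $\sigma$-algebra $\F=\F(o_j,k+j+2\tau)$ determines $w_e$ and is contained in $\F(v_e,R)$. As $y$ is a relaxed cover, the tower rule gives $\sum_{u\in e}\E[y_u\mid\F]\ge w_e$. Hence
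\[
\sum_{u\in e}\min\{1,\E[y_u\mid\F]/w_e\}\ge1,
\]
and therefore $\Phi_j\ge LV$.

\medskip\noindent\emph{One step.}
Fix $i\ge1$. For a pair $p=(o,o')$ in the support of $Q_{u,i}$, let
\[
D(u,\theta,p)=A_i(u,\theta,o')-A_{i-1}(u,\theta,o).
\]
Put $t=k+i-1$. Because $d(o,o')\le1$,
\[
\F(o,t)\subseteq\F(o',t+1)\subseteq\F(o,t+2)\subseteq\dots\subseteq\F(o',t+2L-1).
\]
The conditional expectations of $y_u/\theta$ along this chain form a martingale, so their truncations at $1$ form a supermartingale in $[0,1]$. The variable $D(u,\theta,p)$ is the sum of its odd-numbered increments. The first $\sigma$-algebra determines $b_u$, so Lemma~\ref{lem:osc} gives
\begin{equation}
\label{eq:phi}
\theta\,\E\big[b_u\,\phi(D(u,\theta,p))\big]\le\E[b_uy_u].
\end{equation}

By definition,
\[
\Phi_i-\Phi_{i-1}=\E\sum_e w_ex_e\sum_{u\in e}\sum_pP_{u,v_e,i}(p)\,D(u,w_e,p).
\]
Abbreviate $P=P_{u,v_e,i}$ and $Q=Q_{u,i}$. By (H3), the support of $P$ is contained in that of $Q$. Apply~\eqref{eq:young} with $\lambda=P(p)/Q(p)$, multiply by $Q(p)$ and sum over $p$:
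\begin{equation}
\label{eq:split}
\sum_pP(p)D(u,w_e,p)\le2\sum_pP(p)\ln\Big(1+\frac{KP(p)}{Q(p)}\Big)+\frac2K\sum_pQ(p)\,\phi(D(u,w_e,p)).
\end{equation}
The first sum on the right equals
\[
\KL(P\|Q)+\ln K+\sum_{p:P(p)>0}P(p)\ln\Big(1+\frac{Q(p)}{KP(p)}\Big)\le\KL(P\|Q)+\beta .
\]
In the second sum, $Q$ does not depend on $e$. For fixed $u$ and $p$, inequalities~\eqref{eq:load} and~\eqref{eq:phi} give
\[
\E\sum_{e\ni u}w_ex_e\,\phi(D(u,w_e,p))
\le\sum_{\theta\in\Theta}\theta\,\E\Big[\phi(D(u,\theta,p))\sum_{e\ni u}x_e\Big]
\le K\,\E[b_uy_u].
\]
Substituting both bounds into~\eqref{eq:split}, we obtain
\[
\Phi_i-\Phi_{i-1}\le2fV\Big(\E_{(u,v)\sim\mu}\KL(P_{u,v,i}\|Q_{u,i})+\beta\Big)+2C .
\]

\medskip\noindent\emph{Conclusion.}
Summing over $i$ and using (H3) and the choice of $L$,
\[
L(V-C)\le\Phi_j-\Phi_0\le2fV(\kappa+j\beta)+2jC\le\frac{\eps L}4(V+C).
\]
Thus $V\le\frac{1+\eps/4}{1-\eps/4}\,C\le(1+\eps)C$.
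\end{proof}

\section{Fast Approximations on Normal Cayley Graphs}
\label{sec:cayley}

We first construct cheap handovers. We then derive the integral algorithms and the lower bound.

\subsection{Handovers from random walk bridges}

To hand over from $u$ to $us$, we hide $s$ twice. First we multiply it by $j-1$ random generators, and let the observer follow a fresh random factorization of the product. This spreads the information about $s$ over $j$ steps. Second, the observer starts at the end of a random walk of length $k$, which masks the information that accumulates in its position.

\begin{lemma}
\label{lem:bridge}
For all $k,j\ge1$, a normal Cayley graph on $n$ nodes has $(k,j,\kappa)$-handovers with
\[
\kappa=\Big(\frac1j+\frac jk\Big)\ln n .
\]
\end{lemma}

\begin{proof}
Given $\mu$, draw $(u,v)\sim\mu$ and an independent uniform $g\in\Gamma$, and let $\nu$ be the distribution of $g^{-1}(u^{-1}v)g$. By normality, $\nu$ is supported on $S$. It is invariant under conjugation.

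\medskip\noindent\emph{Construction.}
For an arc $(u,us)$ in the support of $\mu$, do the following.
\begin{enumerate}
\item Set $s_1=s$, draw $s_2,\dots,s_j$ independently from $\nu$, and let $T=s_1\cdots s_j$.
\item Using fresh randomness, draw $(t_1,\dots,t_j)$ from $\nu^{\otimes j}$ conditioned on $t_1\cdots t_j=T$.
\item Let $z_0$ be a product of $k$ further independent samples from $\nu$. Put $z_i=z_0t_1\cdots t_i$ and $o_i=uz_i$.
\end{enumerate}
Property (H1) is immediate, and the distribution of $o_0$ depends only on $u$. With $v=us$,
\[
o_j=uz_0\,s\,s_2\cdots s_j=v\,(s^{-1}z_0s)\,s_2\cdots s_j .
\]
Since $s^{-1}z_0s$ is distributed as $z_0$, the distribution of $o_j$ depends only on $v$. This proves (H2).

\medskip\noindent\emph{Reduction to mutual information.}
Now run the construction with $s_1\sim\nu$. Let $O_i=(z_{i-1},z_i)$, and let $Q_{u,i}$ be the distribution of $(uz_{i-1},uz_i)$. Conjugating $s$ by $g$ conjugates the whole construction by $g$, while the unconditional distribution of $O_i$ is invariant under conjugation. Hence $\KL(P_{u,us,i}\|Q_{u,i})$ depends only on the conjugacy class of $s$. Its average under $\mu$ thus equals its average under $\nu$, which is the mutual information $I(s_1;O_i)$.

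\medskip\noindent\emph{A symmetry.}
For every $m\le j$, the pair $(s_m,T)$ is distributed as $(s_1,T)$. Indeed,
\[
T=s_m\,(s_m^{-1}s_1s_m)\cdots(s_m^{-1}s_{m-1}s_m)\,s_{m+1}\cdots s_j,
\]
and given $s_m$, the other $j-1$ factors are independent samples from $\nu$. Let $O$ be any variable that is independent of $(s_1,\dots,s_j)$ given $T$. Then $I(s_m;O)$ is the same for all $m$. As the $s_m$ are independent,
\begin{equation}
\label{eq:share}
j\,I(s_1;O)=\sum_{m=1}^jI(s_m;O)\le I(s_1,\dots,s_j;O)\le I(T;O).
\end{equation}
Let $h_m$ be the entropy of a product of $m$ independent samples from $\nu$. Taking $O=T$ in~\eqref{eq:share} gives
\begin{equation}
\label{eq:incr}
h_j-h_{j-1}=I(s_1;T)\le\frac{\ln n}j .
\end{equation}
The same argument applies with any positive integer in place of $j$.

\medskip\noindent\emph{The information in one step.}
The tuple $(t_1,\dots,t_j,T)$ is distributed as $(s_1,\dots,s_j,T)$. So the $t_i$ are independent, and $I(T;t_i)\le(\ln n)/j$ by the symmetry and~\eqref{eq:incr}. Also, $T$ is a function of $t_1,\dots,t_j$, which gives
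\[
I(T;z_{i-1}\mid t_i)\le H(z_{i-1}\mid t_i)-H(z_{i-1}\mid t_1,\dots,t_j)=h_{k+i-1}-h_k\le\frac{j\ln n}k ,
\]
again by~\eqref{eq:incr}. The pair $O_i$ determines and is determined by $(t_i,z_{i-1})$. By~\eqref{eq:share} and the chain rule,
\[
I(s_1;O_i)\le\frac1j\,I(T;O_i)\le\frac1j\Big(\frac1j+\frac jk\Big)\ln n .
\]
Summing over $i=1,\dots,j$ proves (H3).
\end{proof}

\begin{theorem}
\label{thm:cayley}
Let $0<\eps\le1$ and $\beta=1+\ln K$. On a known normal Cayley graph with $n$ nodes, a $(1+\eps)$-pair for instances of rank $f$ with $K$ possible positive weights can be computed deterministically in
\[
O\!\left(\Big(\frac{f\log n}\eps\Big)^{2/3}+\frac f\eps\big(\sqrt{\beta\log n}+\beta\big)\right)\text{ rounds.}
\]
\end{theorem}

\begin{proof}
Let $\Lambda=\ln n$, $k=\lceil(f\Lambda/\eps)^{2/3}\rceil$ and $j=\big\lceil\sqrt{\min\{k,\Lambda/\beta\}}\,\big\rceil$. Then
\[
\frac\Lambda j\le\frac\Lambda{\sqrt k}+\sqrt{\beta\Lambda},\qquad
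\frac{j\Lambda}k\le\frac{2\Lambda}{\sqrt k},\qquad
j\beta\le\sqrt{\beta\Lambda}+\beta,\qquad
\frac f\eps\cdot\frac\Lambda{\sqrt k}\le k .
\]
The bound follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:bridge}.
\end{proof}

\subsection{A $(2+\eps)$-approximation of minimum weight vertex cover}

\begin{theorem}
\label{thm:vc}
Let $0<\eps\le1$. On a known normal Cayley graph with $n$ nodes, a $(2+\eps)$-approximate minimum weight vertex cover of any subgraph, with node weights from a known finite range, can be computed deterministically in $O\big((\log n/\eps)^{2/3}+\sqrt{\log n}/\eps\big)$ rounds.
\end{theorem}

\begin{proof}
Take $f=2$ and $\Theta=\{1\}$. Give weight $1$ to the input edges and weight $0$ to all other hyperedges, and use the node weights as capacities. Compute a $(1+\eps/2)$-pair $(x,y)$ by Theorem~\ref{thm:cayley}. The nodes with $y_u\ge1/2$ form a vertex cover of weight at most $2\cost(y)\le(2+\eps)\val(x)$. By weak duality, $\val(x)$ is at most the weight of any vertex cover.
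\end{proof}

\subsection{A $(1+\eps)$-approximation of maximum weight matching}

Let $M$ be a matching of the input graph, let $M^*$ be a maximum weight matching, and fix an integer $\ell\ge1$. For a matching $A$ disjoint from $M$, let $M(A)$ be the set of edges of $M$ that touch $A$. Call $A$ an \emph{augmentation} if $1\le|A|\le\ell$ and $A\cup M(A)$ is connected. This union is then an alternating path or cycle, and its node set $N(A)$ has at most $f=2\ell+2$ elements. The \emph{gain} of $A$ is $w(A)-w(M(A))$. Augmentations with disjoint node sets can be applied together, and their gains add up.

The following is a fractional form of a lemma of Pettie and Sanders~\cite{PS04}. A proof is in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:aug}
There are values $x_A\ge0$ on the augmentations of positive gain such that $\sum_{A:u\in N(A)}x_A\le1$ for every node $u$, and
\[
\sum_Ax_A\cdot\mathrm{gain}(A)\ge g(M):=\frac\ell{\ell+1}\,w(M^*)-w(M).
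\]
\end{lemma}

\begin{theorem}
\label{thm:mwm}
Let $\eps,\delta\in(0,1)$ be constants. On a known normal Cayley graph with $n$ nodes, consider any subgraph with integer edge weights in $[0,W]$, where $W\le n^{O(1)}$. A matching of this subgraph that is a $(1+\eps)$-approximation with probability at least $1-\delta$ can be computed in $O(\log^{2/3}n)$ rounds.
\end{theorem}

\begin{proof}
Let $\ell=\lceil4/(\eps\delta)\rceil$. Start with $M=\emptyset$ and run $\lceil16f\ln(\ell+1)\rceil$ phases.

In each phase, form an instance on $\mathrm{Cay}(\Gamma,S^f)$. This is again a normal Cayley graph, one of its rounds takes $f$ rounds of the network, and each $N(A)$ is a clique in it. All capacities are $1$. The weight of a hyperedge $e$ is the largest positive gain of an augmentation with node set $e$, rounded down to a power of two. It is $0$ if there is no such augmentation. The nodes compute these weights in $O(f)$ rounds, and $K=O(\log n)$. By Theorem~\ref{thm:cayley}, a $2$-pair $(x,y)$ is found in $O(\log^{2/3}n)$ rounds. By Lemma~\ref{lem:aug}, $\val(x)\ge g(M)/4$.

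Mark each hyperedge of positive weight independently with probability $x_e/(2f)$. For each marked hyperedge that meets no other marked one, apply its best augmentation. The marking probabilities at any node sum to at most $1/(2f)$, so a marked hyperedge is used with probability at least $1/2$. The expected gain of the phase is thus at least $\val(x)/(4f)\ge g(M)/(16f)$.

After $t$ phases, $\E\,g(M)\le(1-\frac1{16f})^tw(M^*)$. At the end, therefore, $\E[w(M^*)-w(M)]\le2w(M^*)/(\ell+1)$. By Markov's inequality, $w(M)<w(M^*)/(1+\eps)$ has probability at most $\frac{2(1+\eps)}{\eps(\ell+1)}\le\delta$.
\end{proof}

\subsection{A lower bound on the same networks}

The bound of~\cite{KMW16} is proved for networks that the nodes do not know. We check that the same bound holds in our setting.

\begin{theorem}
\label{thm:lower}
For every constant $\alpha\ge1$ there are infinitely many abelian Cayley graphs on which the following holds. Any algorithm that always outputs a matching (or a vertex cover) of the input subgraph, and whose expected size is within a factor $\alpha$ of optimal, needs $\Omega(\sqrt{\log n/\log\log n})$ rounds. This is so even if the nodes know the network and their positions.
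\end{theorem}

\begin{proof}
Let $m\ge3$, $q=\lceil8m^2\ln(2\alpha)\rceil$, $\Gamma=\mathbb Z_{4m}^q$ and $S=\{-1,0,1\}^q$. Then $\log n=\Theta(m^2\log m)$.

For $a,c\in\{0,1\}^q$, let $C_i$ be the cycle $\mathbb Z_{4m}$ without the edges $\{a_i,a_i+1\}$ and $\{2m+c_i,2m+c_i+1\}$. The input graph joins $u$ and $v$ if $u_iv_i$ is an edge of $C_i$ for every $i$. Choose $a$ uniformly. In the \emph{even} distribution $c=a$, and in the \emph{odd} distribution $c=\mathbf1-a$.

In the even case, each $C_i$ consists of two paths on $2m$ nodes and has a perfect matching. The product of these matchings is a perfect matching of the input, so both optima are at least $n/2$.

In the odd case, the two paths have color classes of sizes $m+1,m$ and $m,m-1$. Call a product of color classes a \emph{block}. Every input edge joins a block $B$ to the block $\bar B$ that uses the other class of the same path in every coordinate. Taking the smaller block of each pair gives a vertex cover of size at most
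\[
\frac12\sum_B\sqrt{|B||\bar B|}
=\frac n2\left(\frac{\sqrt{1+1/m}+\sqrt{1-1/m}}2\right)^{q}
\le\frac n2\,e^{-q/(8m^2)}\le\frac n{4\alpha},
\]
where we used $\sqrt{1+z}+\sqrt{1-z}\le2-z^2/4$. So both optima are at most $n/(4\alpha)$.

The input of $u$ depends on $a_i$ only if $u_i\in\{0,1,2\}$, and on $c_i$ only if $u_i\in\{2m,2m+1,2m+2\}$. Hence for each $i$, a ball of radius $m-2$ depends on at most one of $a_i$ and $c_i$. Its inputs have the same distribution in both cases. An algorithm with at most $m-2$ rounds therefore has the same expected output size in both cases.

For matching, this size must be at least $n/(2\alpha)$ in the even case and at most $n/(4\alpha)$ in the odd case. For vertex cover, it must be at least $n/2$ and at most $n/4$. Both are contradictions.
\end{proof}

\section{Discussion}

On normal Cayley graphs, the worst-case complexity of $(1+\eps)$-approximate matching and $(2+\eps)$-approximate vertex cover now lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log^{2/3}n)$. We do not know the right exponent, even for abelian groups.

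The main open question is whether $O(\log^{1-c}n)$ rounds suffice on all graphs for some $c>0$. Our algorithms use links outside the input subgraph, so they do not answer it. The group structure enters the fractional algorithm only through Lemma~\ref{lem:bridge}. For known networks, Theorem~\ref{thm:general} thus gives a sufficient condition that does not mention matchings: that every $n$-node graph has handovers with $k+j+\kappa=O(\log^{1-c}n)$. Graphs of small degree have such handovers with an observer that starts at $u$, and normal Cayley graphs have them with an observer that starts far away. A general construction would have to combine the two.

It also remains open whether the $O(\log\Delta/\log\log\Delta)$ bound of~\cite{BCGS17} can be improved for large $\Delta$ with messages of $O(\log n)$ bits.

\appendix
\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proof omitted from Section~\ref{sec:general}}

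\begin{proof}[Proof of Lemma~\ref{lem:osc}]
For real $a$ and $z\in[0,1]$, define
\[
U(a,z)=\phi(a-z)+z\,e^{(a-z)/2}.
\]
Its partial derivatives in $z$ are
\[
\partial_zU=\frac12+\frac{1-z}2\,e^{(a-z)/2}>0,
\qquad
\partial_z^2U=-\frac{3-z}4\,e^{(a-z)/2}<0 .
\]
So $U$ is increasing and concave in $z$. In particular,
\[
U(a,z)\ge U(a,0)=\phi(a),\qquad U(0,z)\le U(0,0)+z\,\partial_zU(0,0)=z .
\]

Let $D_t$ be the sum of the increments with indices in $J\cap\{1,\dots,t\}$. We claim that $U(D_t,Z_t)$ is a supermartingale. If $t\notin J$, then $D_t=D_{t-1}$, and the claim follows from Jensen's inequality and monotonicity in $z$. If $t\in J$, then $D_t-Z_t=D_{t-1}-Z_{t-1}$. In this case $U(D_t,Z_t)$ is an increasing affine function of $Z_t$ with $\mathcal G_{t-1}$-measurable coefficients, whose value at $Z_{t-1}$ is $U(D_{t-1},Z_{t-1})$. The claim follows again. Therefore
\[
\E[\phi(D)\mid\mathcal G_0]\le\E[U(D_N,Z_N)\mid\mathcal G_0]\le U(0,Z_0)\le Z_0 .\qedhere
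\]
\end{proof}

\subsection{Proof omitted from Section~\ref{sec:cayley}}

\begin{proof}[Proof of Lemma~\ref{lem:aug}]
Each component of $M\triangle M^*$ is an alternating path or cycle. Number its $M^*$-edges $1,\dots,p$ in order, and list augmentations as follows, with repetitions allowed.
\begin{itemize}
\item For a path, take every interval of $\ell$ consecutive integers that meets $\{1,\dots,p\}$, and list the edges whose numbers lie in it.
\item For a cycle with $p>\ell$, list all $p$ cyclic intervals of $\ell$ edges.
\item For a cycle with $p\le\ell$, list the set of all its $M^*$-edges $\ell$ times.
\end{itemize}
Every edge of $M^*\setminus M$ lies in exactly $\ell$ listed sets. Every edge of $M\setminus M^*$ touches at most $\ell+1$ of them, and edges of $M\cap M^*$ touch none.

A node matched by $M$ lies in $N(A)$ only if its $M$-edge touches $A$. Any other node lies in $N(A)$ only if its $M^*$-edge is in $A$. So giving each listed set the value $1/(\ell+1)$ respects the constraint at every node. The total gain is at least
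\[
\frac\ell{\ell+1}\,w(M^*\setminus M)-w(M\setminus M^*)\ge g(M).
\]
Removing the sets of non-positive gain does not decrease it.
\end{proof}

\end{document}
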